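\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\G{{\mathcal G}}
\def\HH{{\mathcal H}}
\def\CC{{\mathcal C}}
\def\eps{\varepsilon}

\title{\bf How Many Holes Does a Continuation Region Need? Limits of the Variational Approach to Optimal Stopping of Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract:}
The variational approach to optimal stopping optimizes over exit times from a family of regions. On the line, intervals are enough. We find how far this reduction extends for discounted stopping of Brownian motion with a continuous, compactly supported payoff. In dimension three and higher, regions homeomorphic to a ball come arbitrarily close to the optimal value. In the plane, regions with a bounded number of holes guarantee no fixed fraction of it. For payoffs supported in the unit disc, we determine the worst-case loss caused by allowing only $k$ holes. It has exact order $(\log k)/k$ for payoffs with H\"older exponent $0<s<1$ and H\"older constant at most one. For $C^2$ payoffs with Laplacian bounded by one it is $k^{1-2/q_*+o(1)}$, where $B(q_*)=3q_*/2-1$ and $B$ is the universal integral means spectrum of conformal maps.
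\end{quote}

\section{Introduction}

Let $X_t,\ t\ge0$, be a standard Brownian motion in $\R^n$. For a discount rate $\rho>0$ and a continuous payoff $g$ with compact support, we study the problem
\begin{equation}\label{os}
U(x)=\sup_\tau\E^x e^{-\rho\tau}g(X_\tau).
\end{equation}
The supremum is over all stopping times, and discounted quantities are taken to be zero on $\{\tau=\infty\}$.

Arkin and Slastnikov \cite{AS} treat such problems, for general diffusions, by a variational approach. One fixes the initial state and a family of regions, and maximizes only over the exit times from these regions. On the line, as they point out, the family of intervals loses nothing (see also \cite{Al}), and they characterize the cases where a single threshold is enough. In several dimensions they propose simple families of regions as a substitute for the exact solution. We ask what remains there of the reduction to intervals.

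The negative results known to us concern particular families. For instance, the half-space rule of Hu and {\O}ksendal \cite{HO} for multi-factor investment is optimal only in degenerate cases \cite{NR}. Here only the \emph{topology} of the region is restricted. Its shape is arbitrary and may depend on the payoff and on the initial state. A lower bound of this kind applies at once to half-planes, sectors, convex regions and star-shaped regions, whatever the number of parameters.

The plane turns out to be the only exceptional dimension. For $n\ge3$ the supremum over topological balls equals $U(x)$. For $n=2$ and any fixed $k$, there are payoffs for which regions with at most $k$ holes give an arbitrarily small fraction of $U(x)$.

Our main results are matching lower and upper bounds for the loss in the plane, in the worst case over payoffs supported in the unit disc. (The worst payoff depends on $k$.) Under a H\"older condition of order $s\in(0,1)$ the loss has order $(\log k)/k$, whatever the value of $s$. For $C^2$ payoffs with $|\Delta g|\le1$ it is $k^{-\gamma+o(1)}$. The exponent $\gamma$ lies strictly between $1$ and $2$, and we express it exactly through the universal integral means spectrum. The payoffs that give this lower bound are built on fractal sets.

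Exit distributions of planar regions have been studied for a long time. Simply connected regions realize every centred law of finite variance as the exit law of one coordinate \cite{Gr}. On the other hand, Makarov \cite{M85} proved that their exit distributions charge no set of dimension less than one, which already suggests a qualitative obstruction. We have not found in the literature any estimate of the loss in (\ref{os}) in terms of the number of holes.

Three of our tools are borrowed. The Riesz representation of $U$ was used for multi-dimensional stopping in \cite{CS}. The iteration in Section 4.1 follows the idea of fractal approximation \cite{CJ,M99}. Lemma 2 is a finite-scale form of the principle that multiple connectivity does not enlarge the universal spectrum. This principle was announced by Binder and Jones; see \cite{BMS} for Julia sets and \cite{BBJS} for general domains. We claim no novelty for it, but prove the uniform version that we need. The proof uses the deformation of Branner and Hubbard \cite{BH} and a maximum principle, as in \cite{BMS}.

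Section 2 settles the case $n\ge3$ and constructs planar payoffs that require many holes. Section 3 deals with H\"older payoffs. Section 4 deals with smooth payoffs and ends with consequences for real options models.

\section{Variational problem with a restriction\\ on topology}

A \emph{region} is a connected open set. For a region $G$ and a closed set $A$ put
$$
\tau_G=\inf\{t\ge0:X_t\notin G\},\qquad T_A=\inf\{t\ge0:X_t\in A\},
$$
and let $V_G(x)=\E^xe^{-\rho\tau_G}g(X_{\tau_G})$.

If $g\le0$, then $U(x)=0=V_G(x)$ for a large ball $G$. In upper bounds for the loss we may therefore assume $\sup g>0$. We use the following standard facts \cite{PS}. The function $U$ is positive and $\rho$-excessive. By translation invariance it inherits every modulus of continuity of $g$. The stopping set $S=\{U=g\}$ is a nonempty compact subset of the support of $g$, and $U(x)=\E^xe^{-\rho\tau}U(X_\tau)$ for $\tau\le T_S$. Hence, for compact $A\supset S$,
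\begin{equation}\label{cover}
U(x)-\E^xe^{-\rho T_A}g(X_{T_A})=\E^xe^{-\rho T_A}(U-g)(X_{T_A}).
\end{equation}
Finally, $\nu=(\rho-\frac12\Delta)U$ is a positive measure on $S$, and $U=\Gamma*\nu$, where $\Gamma$ is the resolvent kernel of $X$.

\subsection{Dimension three and higher}

{\bf Theorem 1.} {\it Let $n\ge3$, and let $g$ be continuous with compact support. Then $U(x)=\sup_GV_G(x)$ for every $x$, where $G$ runs over the bounded regions homeomorphic to an open ball.}
\medskip

{\sc Proof.} If $x\in S$, take a ball that misses $x$. Otherwise let $A$ be the union of the closed cubes of a grid of mesh $\delta$ that meet $S$. For small $\delta$ we have $x\notin A$, and the right side of (\ref{cover}) tends to zero with $\delta$.

Shrink each cube about its centre by a factor $\theta<1$. This gives disjoint cubes with union $A_\theta$. As $\theta\uparrow1$, the time $T_{A_\theta}$ decreases to the entrance time into the union of the original open cubes. By the cone condition, that time equals $T_A$ almost surely.

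Take a large open cube $Q$ containing $x$ and $A$. Join each cube of $A_\theta$ to $\partial Q$ by a simple polygonal arc. Choose the arcs to be disjoint, to avoid $x$, and to meet $A_\theta\cup\partial Q$ only at their ends. Let $G$ be $Q$ with the small cubes and the arcs removed. The complement of $G$ in the $n$-sphere is a collapsible polyhedron. By the theory of regular neighbourhoods, the complement of such a polyhedron is homeomorphic to an open ball \cite[Ch.~3]{RS}.

For $n\ge3$ Brownian motion does not hit the arcs, so $\tau_G=T_{A_\theta}\wedge\tau_Q$ almost surely. Now let $Q\uparrow\R^n$, then $\theta\uparrow1$, then $\delta\downarrow0$. $\square$

\subsection{The plane: payoffs that require many holes}

From now on $n=2$, and $D(z,r)$ denotes the closed disc. The kernel $\Gamma$ is radial and decreasing, and we write $\Gamma(r)$ for its value at distance $r$. It satisfies
$$
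\Gamma(r)=\pi^{-1}\log(1/r)+O(1)\quad(r\to0),\qquad|\Gamma'(r)|\le C/r.
$$
Positive constants $c,C$ may depend on $\rho$ and on fixed exponents.

A \emph{hole} of a region is a bounded component of its complement. Let $\G_k$ be the family of regions with at most $k$ holes, so that $\G_0$ consists of the simply connected regions. For a class $\mathcal P$ of payoffs define
$$
V_k(x)=\sup_{G\in\G_k}V_G(x),\qquad
\Lambda_k({\mathcal P})=\sup_{g\in\mathcal P,\ |x|\le1}\bigl(U(x)-V_k(x)\bigr).
$$
If $A$ is a union of at most $k$ connected compact sets, then
\begin{equation}\label{pieces}
V_k(x)\ge\E^xe^{-\rho T_A}g(X_{T_A}).
\end{equation}
Indeed, for $x\notin A$ take the component of $\R^2\setminus A$ containing $x$. Each of its holes contains one of the $k$ sets. For $x\in A$ take an open disc that misses $x$.

Both of our lower bounds rest on one construction. Fix a smooth probability density $\varphi$ supported in $D(0,1/4)$. Fix also a smooth function $0\le\beta\le1$ that equals $1$ on $D(0,1/4)$ and vanishes outside $D(0,1/2)$.

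Let $0<2r\le\ell$, and let $D(z_i,\ell)$, $i=1,\dots,N$, be disjoint subsets of $D(0,1/2)$. Put $D_i=D(z_i,r)$, and let $T$ be the hitting time of $\bigcup D_i$. Denote by $E_i$ the event that $T$ precedes the exit from $D(0,2)$ and $X_T\in D_i$. For $m>0$ set
\begin{equation}\label{mu}
\mu(y)=\frac m{r^2}\sum_i\varphi\Bigl(\frac{y-z_i}r\Bigr),\qquad u=\Gamma*\mu,\qquad\eps=m\log\frac\ell r,
\end{equation}
\begin{equation}\label{payoff}
g(y)=\beta(y/2)\Bigl[u(y)-\eps+\eps\sum_i\beta\Bigl(\frac{y-z_i}r\Bigr)\Bigr].
\end{equation}
This payoff is smooth and vanishes outside $D(0,1)$.
\medskip

{\bf Lemma 1.} {\it Suppose that $\log(\ell/r)\le N$, that $x\in D(0,1)$ lies outside the discs $D_i$, and that $\P^x(E_i)\ge w$ for all $i$. Then for the payoff (\ref{payoff})
$$
U(x)-V_k(x)\ge c\,\eps\,w\,(N-k).
$$}

{\sc Proof.} For a stopping time $\tau$ put
$$
Y_\tau=\int_0^\tau e^{-\rho t}\mu(X_t)\,dt+e^{-\rho\tau}(u-g)(X_\tau).
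$$
By the strong Markov property, $\E^xY_\tau=u(x)-\E^xe^{-\rho\tau}g(X_\tau)$. We have $u\ge g$, with equality on $\bigcup D(z_i,r/4)$. Thus $Y_\tau\ge0$, and $Y_\tau=0$ for the hitting time of that union. Consequently $U=u$, and $\E^xY_\tau$ is the loss of $\tau$. On $D(0,2)$ we have $u\ge cNm\ge c\eps$, and so
\begin{equation}\label{gap}
u-g\ge c\eps\quad\mbox{on }D(0,2)\setminus\textstyle\bigcup_iD(z_i,r/2).
\end{equation}

Let $G\in\G_k$ and $\tau=\tau_G$. For at least $N-k$ indices $i$, the disc $D(z_i,2r)$ contains no hole of $G$. We claim that for these indices
\begin{equation}\label{local}
\E^yY_\tau\ge c\eps,\qquad y\in\partial D_i.
\end{equation}

Suppose first that some component of $\R^2\setminus G$ meets $D(z_i,r/2)$. This component also contains points outside $D(z_i,2r)$. With probability at least $c$, the path on $[0,r^2]$ stays in the annulus $r/2<|z-z_i|<2r$ and separates its boundary circles. Such a path meets the component. Hence $\tau\le r^2$ and $X_\tau$ lies in the annulus, and (\ref{gap}) gives (\ref{local}).

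Suppose next that $D(z_i,r/2)\subset G$. Let $\sigma$ be the exit time from $D(z_i,\ell)$, and put $v(z)=\E^z\int_0^\sigma e^{-\rho t}\mu(X_t)\,dt$. In a disc of radius at most one, the discounted and the ordinary Green functions are comparable. The explicit formula for the latter gives $v\le C\eps$ everywhere and $v\ge c\eps$ on $\partial D_i$. Since $X_\tau\notin D(z_i,r/2)$, it follows from (\ref{gap}) that
$$
c\eps\le v(y)=\E^y\Bigl[\int_0^{\tau\wedge\sigma}e^{-\rho t}\mu(X_t)\,dt+e^{-\rho\tau}v(X_\tau){\bf 1}_{\{\tau<\sigma\}}\Bigr]\le C\,\E^yY_\tau .
$$
This proves (\ref{local}).

Now start from $x$. Use (\ref{gap}) on $\{\tau\le T\}$, and use (\ref{local}) with the Markov property on $\{\tau>T\}$. This gives
$$
\E^x[Y_\tau;E_i]\ge c\eps\,\E^x[e^{-\rho T};E_i].
$$
By the theorem of Cranston and McConnell \cite{CM}, any $h$-conditioned Brownian motion in a planar domain has mean lifetime at most an absolute constant times the area. Thus $\E^x[T\mid E_i]\le C$, and Jensen's inequality yields $\E^x[e^{-\rho T};E_i]\ge cw$. It remains to sum over the $N-k$ disjoint events $E_i$. $\square$

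\section{H\"older payoffs}

Let $\HH_s$ be the class of payoffs that vanish outside $D(0,1)$ and satisfy $|g(y)-g(z)|\le|y-z|^s$.
\medskip

{\bf Theorem 2.} {\it For $0<s<1$ there are $c,C>0$, depending only on $s$ and $\rho$, such that
$$
c\,\frac{\log k}k\le\Lambda_k(\HH_s)\le C\,\frac{\log k}k,\qquad k\ge2.
$$}

{\sc Proof.} \emph{Upper bound.} Let $g\in\HH_s$ and $r=k^{-1/s}$. Then $U-g\le2/k$ within distance $r$ of $S$. If $x$ is that close to $S$, stop at once.

Otherwise we place the holes at random. The total mass $|\nu|$ is at most $C$, because $\Gamma(1)|\nu|\le U(0)\le1$. Let $y_1,\dots,y_{k+1}$ be independent with law $\nu/|\nu|$. Put $A=\bigcup_{j\le k}D(y_j,r)$, and let $T_j$ be the hitting time of $D(y_j,r)$. Since $U=\Gamma*\nu$, the loss of $T_A$ is at most
$$
\frac2k+\int\Gamma_A(y)\,\nu(dy),\qquad\mbox{where }\ \Gamma_A(y)=\Gamma(x-y)-\E^xe^{-\rho T_A}\Gamma(X_{T_A}-y).
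$$
The process $e^{-\rho t}\Gamma(X_t-y_{k+1})$ is a bounded martingale up to $T_{k+1}$. Stopping it at $T_A\wedge T_{k+1}$, we get
$$
\Gamma_A(y_{k+1})\le\Gamma(r)\,\P^x\bigl(T_{k+1}<T_j\mbox{ for all }j\le k\bigr).
$$
By symmetry, the mean of this probability over the points $y_j$ is at most $1/(k+1)$. For some choice of $y_1,\dots,y_k$ the loss is therefore at most $2/k+|\nu|\Gamma(r)/(k+1)\le C(\log k)/k$. Now apply (\ref{pieces}).

\emph{Lower bound.} Fix $1<a<\min(2,1/s)$. In (\ref{mu}) and (\ref{payoff}) take
$$
N=2k,\quad z_j=\tfrac14e^{2\pi{\rm i}j/N},\quad\ell=\frac1{4N},\quad r=\frac{\ell^a}2,\quad m=\frac1N,
$$
and let $x=0$. Then $\log(\ell/r)\le\log(8N)\le N$. The number $\eps$ has order $(\log N)/N$, and $m,\eps\le Cr^s$.

The $\mu$-mass of a disc of radius $\delta$ is at most $Cm(\delta/r)^2$ for $\delta\le r$, and at most $\min\{1,C(\delta+m)\}$ for $\delta\ge r$. In both cases it is at most $C\delta^s$. Hence $u\le C$, and for $|y-y'|=\delta$ the bound on $\Gamma'$ gives
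$$
|u(y)-u(y')|\le C\sup_{y''}\int\log\Bigl(1+\frac\delta{|y''-z|}\Bigr)\mu(z)\,dz\le C\int_0^\infty\frac{t^s\,\delta\,dt}{t(t+\delta)}\le C\delta^s.
$$
The last term in the brackets of (\ref{payoff}) changes by at most $C\eps\min(1,\delta/r)\le C\delta^s$. Thus $cg\in\HH_s$, with $c$ independent of $k$.

The Green potential of $\mu$ in $D(0,2)$ is at least $c$ at the origin and at most $C$ everywhere. By the Markov property, $\P^0(\bigcup E_j)\ge c$. Rotational symmetry gives $\P^0(E_j)\ge c/N$. Lemma 1 now bounds the loss from below by $c\eps\ge c(\log k)/k$. $\square$
\medskip

{\bf Remark.} The upper bound also holds for $s=1$. With $a=1$, the construction has Lipschitz constant $O(\log k)$ and loss at least $c/k$. Hence $\Lambda_k(\HH_1)=k^{-1+o(1)}$.
\medskip

If no modulus of continuity is prescribed, almost the whole value can be lost.
\medskip

{\bf Example.} {\it For every fixed $k$ there are smooth payoffs $0\le g\le1$, supported in $D(0,1)$, with $U(0)\ge c$ and $V_k(0)$ arbitrarily small.}
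\medskip

Let $N$ be large. Keep $z_j=\frac14e^{2\pi{\rm i}j/N}$ and $m=1/N$, but take $r=e^{-N}$ and $g(y)=\sum_j\beta((y-z_j)/r)$. Since $m\log(1/r)=1$, the potential $u$ in (\ref{mu}) is still bounded by $C$, and $u(0)\ge c$. Stopping on $\bigcup D(z_j,r/4)$ gives $U(0)\ge u(0)/\sup u\ge c$.

For $G\in\G_k$ we have $V_G(0)\le\sum_j\E^0[e^{-\rho\tau_G};X_{\tau_G}\in D_j]$. Each term is at most $\Gamma(1/4)/\Gamma(r)\le C/N$. At most $k$ of the disjoint discs $D(z_j,\sqrt r)$ contain a hole. For any other $j$ with a nonzero term, a component of $\R^2\setminus G$ joins $D_j$ to the outside of $D(z_j,\sqrt r)$.

Beurling's estimate \cite{GM} says that if a closed connected set crosses an annulus with radii $r<R$, then Brownian motion from outside reaches radius $2r$ before this set with probability at most $C(r/R)^{1/2}$. Taking $R=\sqrt r$, we obtain
$$
V_k(0)\le Ck/N+CNe^{-N/4}\to0\qquad(N\to\infty).
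$$

\section{Smooth payoffs and the integral means\\ spectrum}

Let $\CC$ be the class of $C^2$ payoffs that vanish outside $D(0,1)$ and satisfy $|\Delta g|\le1$.

Denote by $\Sigma$ the class of univalent functions $f(\xi)=\xi+a_0+a_1/\xi+\dots$ on $\{|\xi|>1\}$. The \emph{universal integral means spectrum} is
\begin{equation}\label{B}
B(q)=\limsup_{h\downarrow0}\frac1{\log(1/h)}\log\sup_{f\in\Sigma}\int_0^{2\pi}|f'(e^{h+{\rm i}\theta})|^q\,d\theta .
\end{equation}
The supremum over $f$ is often taken after the limit. By fractal approximation this gives the same function (\cite{M99}; see also \cite[Section 1.2]{BS}), but we work only with (\ref{B}).

It is classical that $B$ is convex, that $B(0)=0$ and $B(2)=1$, and that $0<B(q)<q/2$ for $0<q<2$ (see \cite[Ch.~8]{Po} and \cite{M99}). Therefore the concave function $3q/2-1-B(q)$ has exactly one zero $q_*$ in $[0,2]$. It is negative before this zero and positive after it, and $2/3<q_*<1$.
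\medskip

{\bf Theorem 3.} {\it For every $\rho>0$,
$$
\lim_{k\to\infty}\frac{\log\Lambda_k(\CC)}{\log k}=-\gamma,\qquad\mbox{where }\ \gamma=\frac2{q_*}-1\in(1,2).
$$}

{\bf Remark.} The theorem does not give a numerical value of $\gamma$, but estimates of $B$ translate directly into estimates of $\gamma$. For example, the inequality $B(q)\le q^2/4$ on $[0,1]$ implies $\gamma\ge(1+\sqrt5)/2$. For recent upper bounds on $B$ see \cite{BIPS}.
\medskip

The proof occupies the next three subsections.

\subsection{Lower bound}

We show that $\Lambda_k(\CC)\ge ck^{1-2/q}$ for each $0<q<q_*$.

Say that $N$ discs $D(z_i,r)$ form an \emph{$(N,r,w)$-system} if the discs $D(z_i,2r)$ are disjoint subsets of $D(0,1/2)$, and $\P^y(E_i)\ge w$ for all $i$ and all $|y|=1$.

Systems can be multiplied. Replace each $D(z_i,r)$ by the image of an $(N',r',w')$-system under $y\mapsto z_i+ry$. The Markov property at time $T$ and Brownian scaling show that the result is an $(NN',rr',ww')$-system.

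Suppose that we have one system with
\begin{equation}\label{seed}
N(wr^2)^{q/2}\ge2.
\end{equation}
Take its $j$-th power, where $j$ is the least integer with $N^j\ge2k$. Apply Lemma 1 with radius $r^j$, $\ell=2r^j$, $m=r^{2j}$ and $|x|=1$. Here $\mu\le C$, so $u$, $\nabla u$ and $\Delta u=2(\rho u-\mu)$ are bounded. The last term in the brackets of (\ref{payoff}) has bounded derivatives up to order two. Thus $cg\in\CC$, with $c$ independent of $j$, and
$$
\Lambda_k(\CC)\ge cN^j(wr^2)^j\ge c(N^j)^{1-2/q}\ge c(2Nk)^{1-2/q}.
$$

It remains to find a system satisfying (\ref{seed}). Choose $b$ with $3q/2-1<b<B(q)$. For some arbitrarily small $h$ there is $f\in\Sigma$ for which the integral in (\ref{B}) is at least $h^{-b}$. We may assume $a_0=0$. The area theorem then gives $|f(\xi)|\le2|\xi|$, and also $|f(\xi)-\xi|\le1$ for $|\xi|\ge2$.

Consider $F(\zeta)=f(e^\zeta)/20$ on the half-cylinder $\{{\rm Re}\,\zeta>0\}$ modulo $2\pi{\rm i}$. For $0\le j<2\pi/h$ put $\zeta_j=h+{\rm i}jh$ and $R_j=h|F'(\zeta_j)|$. The distortion theorems give
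$$
ch^2\le R_j\le C,\qquad\sum_jR_j^q\ge ch^{q-1-b}.
$$
Sort the $R_j$ into $O(\log(1/h))$ dyadic classes, and thin out the class with the largest sum. We obtain $R$ and $N$ points $\zeta_j$, at mutual distances at least $10h$, with $R\le R_j<2R$ and
\begin{equation}\label{class}
NR^q\ge\frac{c\,h^{q-1-b}}{\log(1/h)}.
\end{equation}
Put $z_j=F(\zeta_j)$ and $r=R/40$. By Koebe's theorems,
$$
F(D(\zeta_j,ch))\subset D(z_j,r)\subset D(z_j,2r)\subset F(D(\zeta_j,h/4))\subset D(0,1/2).
$$
In particular, the discs $D(z_j,2r)$ are disjoint.

We estimate $\P^y(E_j)$ on the cylinder, using conformal invariance. A point with $|y|=1$ corresponds to $\log10\le{\rm Re}\,\zeta\le\log21$, and $|F|<2$ for ${\rm Re}\,\zeta\le\log30$. With probability at least $ch$, the path leaves $\{2h<{\rm Re}\,\zeta<\log30\}$ within distance $h$ of $\zeta_j+h$. Up to then it has met no preimage of a disc. Next, with probability at least $c$, it hits $D(\zeta_j,ch)$ before leaving the box
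$$
\{0<{\rm Re}\,\zeta<3h,\ \ |{\rm Im}(\zeta-\zeta_j)|<2h\}.
$$
This box misses the preimages of the other discs.

So we have an $(N,r,w)$-system with $w=ch$. By (\ref{class}),
$$
N(wr^2)^{q/2}\ge\frac{c\,h^{3q/2-1-b}}{\log(1/h)},
$$
and (\ref{seed}) holds when $h$ is small enough.

\subsection{A packing estimate}

For the upper bound we must know that no arrangement of discs does much better than those obtained from conformal maps.
\medskip

{\bf Lemma 2.} {\it Let $q_*<q<2$ and $\eta>0$. Suppose that $N$ discs $D_i=D(z_i,r)\subset D(0,1)$ have centres at least $4r$ apart. Let $\omega_i$ be the harmonic measure of $\partial D_i$, seen from infinity, in the complement $\Omega$ of their union. If $\omega_i\ge w$ for all $i$, then
$$
N\le C(q,\eta)\,(wr^2)^{-q/2}\,r^{-\eta}.
$$}

{\sc Proof.} If at least half of the $\omega_i$ are at least $2^{2/q}w$, delete the other discs and replace $w$ by $2^{2/q}w$. The remaining harmonic measures do not decrease, and neither does $Nw^{q/2}$. Since $w\le1$, this can happen only finitely often. We may therefore assume that $I=\{i:\omega_i<2^{2/q}w\}$ has at least $N/2$ elements.

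\emph{The Green function.} Let $\Phi$ be the Green function of $\Omega$ with pole at infinity, extended by zero to the discs. Then $\Phi(z)\ge\log|z|$, and $\Phi(z)={\rm const}+\int\log|z-y|\,\omega(dy)$, where $\omega$ is harmonic measure. Put $M=\max_{|z|=8}\Phi$, so that $M>2\ge2w$. The integral formula shows that $\Phi$ increases along rays in $\{|z|>1\}$ and that
$$
D(0,8)\subset\{\Phi\le M\}\subset D(0,10).
$$
Hence there is a conformal map $\psi$ of $\{|\xi|>1\}$ onto $\{\Phi>M\}$, with $\Phi(\psi(\xi))=M+\log|\xi|$ and $8\le\psi'(\infty)\le10$.

Let $i\in I$. In the annulus $r<|z-z_i|<3r$ the function $\Phi$ is positive and harmonic, and its mean on the circle of radius $R$ is $\omega_i\log(R/r)$. By the boundary Harnack inequality, $\Phi(z)$ is comparable to $w(|z-z_i|/r-1)$ for $r<|z-z_i|\le2r$. The interior gradient estimate then gives $|\nabla\Phi|\le Cw/r$ there. It also follows that, for some constants $a,\kappa\in(0,1/2)$,
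\begin{equation}\label{collar}
\Phi<w\ \mbox{ on }D(z_i,(1+2a)r),\qquad\Phi>\kappa w\ \mbox{ on }\partial D(z_i,(1+a)r).
\end{equation}

\emph{The deformation.} For ${\rm Re}\,\lambda>0$ consider the Beltrami coefficient
$$
\frac{\lambda-1}{\lambda+1}\cdot\frac{\overline{\Phi_z}}{\Phi_z}\,{\bf 1}_{\{w<\Phi<M\}}.
$$
By the Ahlfors--Bers theorem \cite{AB}, there is a unique quasiconformal map $f_\lambda(z)=z+O(1/z)$ of the plane with this coefficient, and $f_\lambda(z)$ is holomorphic in $\lambda$. The map is conformal on $\{\Phi<w\}$ and outside $D(0,10)$. The latter implies $|f_\lambda|\le20$ on $D(0,10)$. By Cauchy's estimate,
$$
R_i(\lambda):=r|f'_\lambda(z_i)|\le20.
$$
The functions $\log R_i(\lambda)$ are harmonic and bounded above, and $R_i(1)=r$.

Put $\lambda_0=w/(M-w)<1$. The maximum principle in the half-plane $\{{\rm Re}\,\lambda>\lambda_0\}$ gives a point $\lambda$ with ${\rm Re}\,\lambda=\lambda_0$ and
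\begin{equation}\label{mean}
\sum_{i\in I}\log\frac{R_i}{20}\ge|I|\log\frac r{20}-1\ge|I|\log\frac r{60}.
\end{equation}
Fix this $\lambda$.

Let $\alpha$ be the continuous piecewise linear function on $[0,\infty)$ with $\alpha(0)=0$, slope $\lambda$ on $[w,M]$, and slope $1$ elsewhere. Let $\Phi^*$ be a local harmonic conjugate of $\Phi$. Then $\alpha(\Phi)+{\rm i}\Phi^*$ solves the same Beltrami equation as $f_\lambda$, so its composition with $f_\lambda^{-1}$ is holomorphic. Thus
$$
\Psi={\rm Re}\,\alpha(\Phi\circ f_\lambda^{-1})
$$
is harmonic, and it is the Green function of $f_\lambda(\Omega)$. Since ${\rm Re}\,\alpha(M)=2w$, we have $\Psi(f_\lambda(\psi(\xi)))=2w+\log|\xi|$. Moreover,
$$
f=\frac{f_\lambda\circ\psi}{\psi'(\infty)}\in\Sigma.
$$

\emph{The integral means of $f$.} The Green function of an $N$-connected domain has $N-1$ critical points, counted with multiplicity. A critical point of multiplicity $j$ has $j+1$ incoming gradient lines. So at most $2N$ gradient lines of $\Psi$ run from the boundary into a critical point. All others go to infinity.

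Fix an integer $p\ge8$ with $q/(1-4/p)\le q+\eta$. Call $i\in I$ \emph{good} if at most $p$ of the exceptional lines start on $f_\lambda(\partial D_i)$. At least $(1-4/p)|I|$ indices are good.

The flux of $\Psi$ through $f_\lambda(\partial D_i)$ is $2\pi\omega_i\ge2\pi w$. For good $i$, choose an open arc of flux $2\pi w/(p+1)$ on which no exceptional line starts. The gradient lines from this arc fill a domain. The function $\Psi+{\rm i}\Psi^*$ maps this domain conformally onto a half-strip
$$
\{{\rm Re}\,\zeta>0,\ {\rm Im}\,\zeta\in J_i\},\qquad|J_i|=2\pi w/(p+1).
$$
Let $F_i$ be the inverse map. With a suitable additive constant in $\Psi^*$,
$$
F_i(\zeta)=\psi'(\infty)f(e^{\zeta-2w})\qquad\mbox{for }{\rm Re}\,\zeta>2w.
$$
Distinct gradient lines do not meet, so the $J_i$ are disjoint modulo $2\pi$.

Let $\theta$ lie in the middle half of $J_i$. Then $F_i(\kappa w+{\rm i}\theta)=f_\lambda(z)$, where $z$ is the point of level $\kappa w$ on a gradient line of $\Phi$ from $\partial D_i$. By (\ref{collar}), $z\in D(z_i,(1+a)r)$, and $f_\lambda$ is conformal on $D(z_i,(1+2a)r)$. Koebe's distortion theorem gives
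$$
|F_i'(\kappa w+{\rm i}\theta)|=\frac{|f'_\lambda(z)|}{|\nabla\Phi(z)|}\ge\frac{cR_i}w.
$$
The points $\kappa w+{\rm i}\theta$ and $3w+{\rm i}\theta$ are at bounded hyperbolic distance in the half-strip. A second use of the distortion theorem therefore yields $|f'(e^{w+{\rm i}\theta})|\ge cR_i/w$. Since $B(q)<3q/2-1$, we get
$$
c\,w^{1-q}\sum_{i\ {\rm good}}R_i^q\le\int_0^{2\pi}|f'(e^{w+{\rm i}\theta})|^q\,d\theta\le Cw^{1-3q/2}.
$$

All terms on the left of (\ref{mean}) are nonpositive, so that inequality remains true when the sum is restricted to good indices. The geometric mean of the good $R_i$ is thus at least $cr^{1/(1-4/p)}$. By the inequality of arithmetic and geometric means,
$$
cNr^{q+\eta}\le\sum_{i\ {\rm good}}R_i^q\le Cw^{-q/2}.\qquad\square
$$

\subsection{Upper bound}

We show that $\Lambda_k(\CC)\le Ck^{1-2/q}$ for each $q_*<q<2$.

Let $g\in\CC$, $|x|\le1$ and $W=U-g$. We first recall the quadratic growth estimate for obstacle problems:
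\begin{equation}\label{quad}
W(z)\le C\,{\rm dist}(z,S)^2.
\end{equation}
Indeed, $0\le U\le C$ and $\Delta W=2\rho U-2\nu-\Delta g$. So $\Delta W\le C$ everywhere, and $\Delta W\ge-1$ off $S$. Let $y\in S$ be nearest to $z$, and put $d=|y-z|$. Then $W(z)$ exceeds the mean of $W$ over $D(z,d)$ by at most $Cd^2$. Since $W\ge0$, this mean is at most four times the mean over $D(y,2d)$. The latter is at most $W(y)+Cd^2=Cd^2$.

Let $\delta\le1/4$ be a power of $1/4$. We consider closed dyadic squares in $[-1,1]^2$. Let $K$ be the union of those of side $\sqrt\delta$ that meet $S$. A square $Q$ of side $r_Q\le1$ is \emph{occupied} if it contains one of the squares of $K$. It is \emph{heavy} if it is occupied and
$$
r_Q^2\,\P^x(T_Q\le T_K)>\delta.
$$
No square of side $\sqrt\delta$ is heavy.
\medskip

{\bf Lemma 3.} {\it For $q_*<q<2$ the number of heavy squares is at most $C\delta^{-q/2}$.}
\medskip

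{\sc Proof.} Put $L=\log(1/\delta)$. Fix one of the $O(L)$ possible sides $r$, and put $w=\delta/r^2\ge\delta$. With each heavy square of side $r$ associate the concentric disc of radius $r$, which contains it.

Only $O(1)$ centres lie within $100r$ of $x$. The other centres are covered by $O(L)$ discs of the form $D(y,|y-x|/20)$. Hence the remaining discs split into $O(L)$ families with two properties: the centres are at least $5r$ apart, and all the discs lie in a single $D(y,|y-x|/2)$. Let $D_1,\dots,D_N$ be such a family. For any subfamily, the harmonic measures from $x$ and from infinity are comparable, by Harnack's inequality.

The discs may shield one another, so we thin them at random. From any point of $D_i$, the path hits $K$ before leaving the doubled disc with probability at least $c/L$, because $D_i$ contains a square of $K$. Let $Z$ be the number of different discs visited up to $T_K$. The Markov property gives $\P^x(Z>j)\le(1-c/L)^j$. For some integer $1\le j\le CL^2$ this is at most $w/2$. Then each event
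$$
H_i=\{T_{D_i}\le T_K,\ Z\le j\}
$$
has probability at least $w/2$.

Retain each disc independently with probability $1/(2j)$. For a given selection, let $\pi_i$ be the conditional probability, given $H_i$, that up to $T_K$ the path meets no retained disc other than $D_i$. The mean of $\pi_i$ over selections is at least $1/2$. So $\pi_i\ge1/4$ with probability at least $1/3$, independently of whether $D_i$ is retained.

For some selection, therefore, at least $N/(6j)$ retained discs have harmonic measure at least $w/8$ from $x$, in the complement of all retained discs. Keep only these, and shrink the picture by a fixed factor so that it fits in $D(0,1)$. Lemma 2, with any $q'\in(q_*,q)$, gives
$$
N\le CL^2\delta^{-q'/2}r^{-\eta}.
$$
Since $r\ge\sqrt\delta$, the total number of heavy squares is at most $CL^4\delta^{-(q'+\eta)/2}$. It remains to take $\eta<q-q'$. $\square$
\medskip

Start with the occupied squares of side one. Replace a heavy square by its occupied children, and repeat until no heavy square is left. By Lemma 3, the final family has at most $C_1\delta^{-q/2}$ squares. Its union $A$ contains $K$, and hence $S$.

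Each final square $Q$ meets $S$, so $W\le Cr_Q^2$ on $Q$ by (\ref{quad}). Also, $X_{T_A}\in Q$ implies $T_Q\le T_K$. By (\ref{cover}), the loss of $T_A$ is at most
$$
C\sum_Qr_Q^2\,\P^x(T_Q\le T_K)\le C\delta^{1-q/2}.
$$
For large $k$, choose the least admissible $\delta$ with $C_1\delta^{-q/2}\le k$. Then (\ref{pieces}) gives $\Lambda_k(\CC)\le Ck^{1-2/q}$. Letting $q\to q_*$ here and in Section 4.1 completes the proof of Theorem 3. $\square$

\subsection{Consequences for real options models}

\paragraph{Geometric Brownian prices.}
In suitable linear coordinates, the logarithms of a nondegenerate geometric Brownian motion form a standard Brownian motion with a constant drift ${\bf b}$. By Girsanov's theorem, the reward of a stopping time for this process equals
$$
e^{-{\bf b}\cdot x}\,\E^xe^{-(\rho+|{\bf b}|^2/2)\tau}e^{{\bf b}\cdot X_\tau}g(X_\tau),
$$
where $X$ has no drift. Multiplication by $e^{\pm{\bf b}\cdot y}$ maps each of $\HH_s$ and $\CC$ into a fixed multiple of itself. Theorems 1--3 therefore hold for such prices, when the payoff classes and initial states are defined in these coordinates.

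\paragraph{Abandonment with two factors.}
For $g\in\CC$, It\^o's formula gives
$$
\E^xe^{-\rho\tau}g(X_\tau)=g(x)+\E^x\int_0^\tau e^{-\rho t}g_1(X_t)\,dt,\qquad g_1=\tfrac12\Delta g-\rho g,
$$
and $|g_1|\le C$. Maximizing the last term is the abandonment problem of \cite[Section 3.3], with two factors and no abandonment cost. By Theorem 3, there are profit flows $|g_1|\le1$ for which every operating region within $\eps$ of the optimal value has at least $\eps^{-1/\gamma+o(1)}$ holes, as $\eps\to0$. The flow depends on $\eps$. With one factor, a single interval is always enough.

\end{document}
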